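# Emptying the extra states of an overfitted hidden Markov model: a proof by counting transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the theorem of van Havre, Rousseau, White and Mengersen (2016) that an asymmetric Dirichlet prior empties the extra states of an overfitted hidden Markov model. We condition on the hidden path, which makes the observations independent, and count paths by their transitions. No posterior contraction theorem and no derivative of the hidden Markov likelihood is needed. The argument gives the rate $n^{-1/2}$, which is faster than the original rate, for a wider range of hyperparameters. We also make explicit an identifiability condition that the original argument uses tacitly, and show that the statement is false without it.

## 1 Introduction

A hidden Markov model (HMM) with $K$ states consists of an unobserved Markov chain $(X_t)$ with transition matrix $Q=(q_{jl})$, and of observations that are independent given the chain:

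$$[Y_t\mid X_t=j]\sim g_{\gamma_j},\qquad \gamma_j\in\Gamma\subset\mathbb R^d,\qquad j\in\{1,\dots,K\}. \tag{1.1}$$

The model is overfitted when the data come from an HMM with $K^*<K$ states. The extra states can then be nearly empty or can duplicate true states, and the prior decides which of the two happens.

For independent mixtures, Rousseau and Mengersen (2011) showed that small Dirichlet parameters empty the extra components. HMMs are harder because chains that mix arbitrarily slowly can fit the data. Gassiat and Rousseau (2014) proved posterior contraction for the marginal densities, at a rate that depends on the mixing of the fitted chain. More recently, Chen, Fuh and Kao (2025) studied order selection by marginal likelihood, and Pham et al. (2026) studied the recovery of aggregated transitions in overfitted Gaussian HMMs.

Posterior emptying for HMMs is Theorem 2.1 of van Havre et al. (2016), and theirs is the only proof we know. It bounds the marginal likelihood from below by a second-order expansion of the log-likelihood at a boundary point, using Douc and Matias (2001), Douc et al. (2004) and Douc and Moulines (2012). It then applies the contraction theorem and an inverse inequality of Gassiat and Rousseau. It ends with a prior volume computation involving the stationary distribution, written out for the case of a single merged pair.

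Our aim is a self-contained proof that avoids this machinery. The idea is to study the number of visits to each state before the stationary distribution. Given the hidden path, the observations are independent, so one bounded statistic provides all the tests, however slowly the fitted chain mixes. The prior law of the transition counts has an explicit product bound, which treats all merging patterns at once. Conjugacy then converts few visits into small stationary mass.

Several ingredients are classical. Bounding the numerator and denominator of the posterior separately follows Schwartz (1965) and Ghosal et al. (2000), and weighing merging against emptying follows Rousseau and Mengersen. Paths were counted by their transitions in Whittle (1955). Dirichlet integrals along the hidden path appear in Gassiat and Boucheron (2003) and Hosino et al. (2005). Lemma A.1 uses the usual contraction of the filter (Cappé et al., 2005). Lemma A.2 adapts the compactness argument of Chen (1995) and of Gassiat and Rousseau to finitely many test functions, in the spirit of Wei et al. (2023).

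Section 2 states the theorem and derives it from three lemmas, which are proved in Appendix A. Appendix B gives two counterexamples showing that the identifiability condition cannot be dropped.

### 1.1 Notations and set-up

Write $k=K^*$ and $m=K-k\ge1$. We index the sample as $Y=(Y_0,\dots,Y_n)$, so that the path $X=(X_0,\dots,X_n)$ has $n$ transitions. Observations lie in a Polish space $\mathcal Y$, the law $G_\gamma$ has density $g_\gamma$ with respect to $\lambda$, and $F(\phi)=\int\phi\,dF$.

The true law $P^*$, with density $f^*$, is that of the stationary HMM with parameter $(Q^*,\gamma_1^*,\dots,\gamma_k^*)$, where all $q^*_{ii'}>0$. Any other initial law is bounded by a multiple of the stationary law $\mu^*$, so the results hold for it too. We set

$$\kappa=\tfrac12\min_{i,i'}q^*_{ii'},\qquad \Gamma^*=\{\gamma_1^*,\dots,\gamma_k^*\},\qquad G^*=\sum_i\mu^*(i)G_{\gamma_i^*}.$$

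The indices $i,i'$ run over $1,\dots,k$, and $j,l$ run over $1,\dots,K$.

The prior $\pi$ on $\theta=(Q,\gamma_1,\dots,\gamma_K)$ is as follows.

- (C1) The rows of $Q$ are independent Dirichlet $\mathcal D(\alpha_1,\dots,\alpha_K)$ vectors. We write $S=\sum_l\alpha_l$.
- (C2) The $\gamma_j$ are independent of $Q$ and of each other, with a common positive continuous density on $\Gamma$.

As in van Havre et al. (2016, Section 2), the likelihood $f(Y\mid\theta,\mu)$ uses a fixed initial law $\mu$ with $\mu(1)>0$. Let $\mathbb P$ and $\mathbb E$ refer to the resulting joint law of $(\theta,X,Y)$, so that the posterior is $\mathbb P(\cdot\mid Y)$. By Fubini's theorem, every $F=F(\theta,X,Y)\ge0$ satisfies

$$E^*\big[D_n\,\mathbb E(F\mid Y)\big]\le\mathbb EF,\qquad\text{where }D_n=\int\frac{f(Y\mid\theta,\mu)}{f^*(Y)}\,\pi(d\theta). \tag{1.2}$$

With $\mu_Q$ the stationary distribution of $Q$, the mass of the extra states is

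$$W=\min_{\sigma\in\mathcal S_K}\sum_{j>k}\mu_Q(\sigma(j)).$$

Constants denoted by $C$, or implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the model, the prior, the truth and any exponents we fix. The symbols $O_p$ and $o_p$ refer to $P^*$.

## 2 Asymptotic behaviour of the posterior distribution

Conditions A1–A3 are those of van Havre et al. (2016), with the parts we do not use left out.

**[A1] Regularity.** The map $\gamma\mapsto g_\gamma(y)$ is twice continuously differentiable. For some $\delta>0$, the balls $\mathcal B_i=\{|\gamma-\gamma_i^*|\le\delta\}$ lie in $\Gamma$ and

$$G^*\Big(\sup_{\mathcal B_i}|D^2\log g_\gamma|\Big)<\infty,\qquad \int\sup_{\mathcal B_i}|D^rg_\gamma|\,d\lambda<\infty\quad(r=1,2).$$

In particular, these $g_\gamma$ are positive $G^*$-almost everywhere.

**[A2] Offset.** There are a nonempty open set $\Gamma_0\subset\Gamma$ and $H\ge1$ such that $g_\gamma\le H\max_i g_{\gamma_i}$ whenever $\gamma\in\Gamma_0$ and $\gamma_i\in\mathcal B_i$ for each $i$.

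**[A3] Stronger identifiability.** Let $I_0,\dots,I_k$ partition $\{1,\dots,K\}$, with $I_1,\dots,I_k$ nonempty. For $j\in I_0$, let $\omega_j\ge0$ and $\gamma_j\in\Gamma\setminus\Gamma^*$. If $\xi_i\in\mathbb R$ and $\zeta_i,z_j\in\mathbb R^d$ satisfy

$$\sum_{j\in I_0}\omega_jG_{\gamma_j}+\sum_i\Big(\xi_ig_{\gamma_i^*}+\zeta_i^T\nabla g_{\gamma_i^*}+\sum_{j\in I_i}z_j^TD^2g_{\gamma_i^*}z_j\Big)\lambda=0, \tag{2.1}$$

then all the $\omega_j,\xi_i,\zeta_i,z_j$ vanish.

Condition A3 concerns only mixtures that already have a component near each true one. The original proof applies an inverse inequality on the whole parameter space, and so presupposes that no other mixture can imitate $G^*$. We state this explicitly. Fix a compact metric space $\bar{\mathcal Y}$ containing $\mathcal Y$, for instance $[-\infty,\infty]$ when $\mathcal Y=\mathbb R$.

**[A4] Global identifiability.**

- (a) If $G^*$ is written as a mixture of $K$ laws $G_\gamma$, those with $\gamma\notin\Gamma^*$ have weight zero.
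- (b) Both A3 and (a) remain true when the laws $G_\gamma$ with $\gamma\notin\Gamma^*$ are replaced by weak limits on $\bar{\mathcal Y}$ of sequences $G_{\gamma_r}$, with $\gamma_r$ bounded away from $\Gamma^*$.

Part (a) is ordinary identifiability of the true mixture. It is contained in A3 if empty groups are allowed there. The original statement leaves this open, and we have taken the weaker reading, which is that of Gassiat and Rousseau (2014). Part (b) adds nothing when $\Gamma$ is compact, or when all new limits are singular with respect to $\lambda$, as in a location family. Rousseau and Mengersen (2011) impose a boundary condition of the same kind. In particular, A4 holds for the Gaussian model in the simulations of van Havre et al. (for (a), see Teicher, 1963). Appendix B shows that their theorem is false if either part is dropped.

**Theorem 2.1.** *Assume (C1), (C2) and A1–A4. Let $1\le p\le k$, $\alpha_1=\dots=\alpha_p=\bar\alpha$ and $\alpha_{p+1}=\dots=\alpha_K=a$, where*

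$$0<a<\frac d{2k},\qquad \bar\alpha>1+a. \tag{2.2}$$

*Then, for every sequence $M_n\to\infty$,*

$$\pi\big(W>M_nn^{-1/2}\mid Y\big)=o_p(1).$$

When $k$ is unknown, it suffices to take $p=1$, $a<d/(2K-2)$ and $\bar\alpha>1+a$.

To recover the original statement, in which $a$ is written $\underline\alpha$, set

$$A_1=k(k-1+d)+aKm,\qquad A=A_1/S,$$
$$B=k(k-1+d)+a(k+1)(m-1)+d/2,\qquad \tau=d/2+a(K-2k-1).$$

Then $B-A_1=d/2-a(m^2-m+k+1)=\tau-am^2$.

**Corollary 2.2** (van Havre et al., 2016, Theorem 2.1). *In Theorem 2.1, replace (2.2) by the conditions $B>A_1$ and $S>A_1B/(B-A_1)$. Then $\pi(W>M_nv_n\mid Y)=o_p(1)$, where*

$$v_n=n^{-[(1-A)B-A_1]/(2\tau)}(\log n)^{B/(2\tau)}.$$

*Proof.* The first condition gives $d/2>a(m^2-m+k+1)\ge aK$. Since $A_1\ge kd$, $B\ge3d/2$ and $B-A_1<d/2$, the second gives $S>3kd$. Hence $k\bar\alpha\ge S-aK>5kd/2$, so $\bar\alpha>5d/2>1+a$ and (2.2) holds. Finally $\tau>0$ and $(1-A)B-A_1<\tau$, so $v_n\ge n^{-1/2}$ for $n\ge3$. ∎

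The proof of Theorem 2.1 rests on two estimates with the same exponent

$$\Lambda=k(k-1+d)+akm.$$

The first is Lemma A.1:

$$D_n^{-1}=O_p(n^{\Lambda/2}). \tag{2.3}$$

The second concerns the hidden path. Let $N_{jl}$ count its transitions from $j$ to $l$. Put $N_j=\sum_lN_{jl}$ and $w_j=N_j/n$, and let $R$ be the $(k+1)$-th largest of the $w_j$. Entries into a state and exits from it balance:

$$N_l=\sum_jN_{jl}+\mathbf 1\{X_0=l\}-\mathbf 1\{X_n=l\}. \tag{2.4}$$

Lemma A.2 constructs a bounded function $\Phi$ on $\mathcal Y^2$, with finitely many coordinates and $E^*\Phi(Y_0,Y_1)=0$. Define

$$T_n=\frac1n\sum_{t=0}^{n-1}\Phi(Y_t,Y_{t+1}),\qquad \Delta=\big\|\mathbb E(T_n\mid\theta,X)\big\|_\infty. \tag{2.5}$$

Lemma A.3 states that if $\alpha_1\ge1+a$, all $\alpha_l\ge a$, and $0<b<d/2-ka$, then

$$\mathbb E\big[(1+R/u)^b;\ \Delta\le u\big]\lesssim u^\Lambda\qquad\text{for all }u\ge1/n. \tag{2.6}$$

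*Proof of Theorem 2.1.*

**Step 1: the extra states are seldom visited.** Fix $b>0$ with $b<d/2-ka$ and $\bar\alpha-b\ge1+a$, and let

$$Z=\frac{1+\sqrt n\,R}{\prod_jq_{j1}}.$$

Multiplying the prior by $\prod_jq_{j1}^{-b}$ gives a constant times the prior with $\alpha_1$ lowered by $b$. Applying (2.6) to that prior, with $u=r/\sqrt n$ and $r\ge1$, we get

$$\mathbb E\big[Z^b;\ \sqrt n\,\Delta\le r\big]\lesssim r^{b+\Lambda}n^{-\Lambda/2}.$$

Let $\Omega_n=\{\|T_n\|_\infty\le M/\sqrt n\}$. Since $Q^*$ is positive, covariances under $P^*$ decay geometrically, and Chebyshev's inequality gives $P^*(\Omega_n^c)\lesssim M^{-2}$.

We use the bounded differences inequality (McDiarmid, 1989): a function of independent variables that changes by at most $c_t$ when the $t$-th variable is altered deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/\sum_t c_t^2)$. Given $(\theta,X)$, the $Y_t$ are independent, and altering one changes $T_n$ by $O(1/n)$. For the coordinate that attains $\Delta$, this gives

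$$\mathbb P(\Omega_n\mid\theta,X)\le2\exp\{-(\sqrt n\,\Delta-M)_+^2/C\}.$$

Splitting according to $r-1\le\sqrt n\,\Delta<r$,

$$\mathbb E[Z^b;\Omega_n]\lesssim n^{-\Lambda/2}\sum_{r\ge1}r^{b+\Lambda}e^{-(r-1-M)_+^2/C}.$$

The series converges for every $M$. Since $M$ is arbitrary, (1.2) and Markov's inequality yield

$$D_n\,\mathbb E(Z^b\mid Y)=O_p(n^{-\Lambda/2}). \tag{2.7}$$

Together with (2.3), this shows that $\mathbb E(Z^b\mid Y)=O_p(1)$.

**Step 2: from visits to stationary mass.** Given $(X,Y)$, row $j$ of $Q$ is Dirichlet with parameters $\alpha_l+N_{jl}$. Hence $N_jq_{jl}$ has conditional mean within $S$ of $N_{jl}$, and conditional variance at most $N_j$. By (2.4),

$$n(w-wQ)_l=\sum_j(N_{jl}-N_jq_{jl})+O(1).$$

So $V=\sqrt n\,\|w-wQ\|_1$ satisfies $\mathbb E(V\mid Y)\le C$.

Let $s=\min_jq_{j1}$. If the entries of a row vector $v$ sum to zero, subtracting $s$ from the first column of $Q$ does not change $vQ$, and so $\|vQ\|_1\le(1-s)\|v\|_1$. Applying this to $w-\mu_Q=(w-wQ)+(w-\mu_Q)Q$ gives

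$$\sqrt n\,\|w-\mu_Q\|_1\le V/s. \tag{2.8}$$

The $m$ least visited states each have $w_j\le R$. Therefore

$$\sqrt n\,W\le m\sqrt n\,R+V/s\le Z(m+V).$$

By Markov's inequality,

$$\pi(\sqrt n\,W>M_n\mid Y)\le M_n^{-b/2}\,\mathbb E(Z^b\mid Y)+M_n^{-1/2}\,\mathbb E(m+V\mid Y)=o_p(1).\qquad∎$$

## 3 Discussion

In the original proof, a large $\bar\alpha$ makes the prior mass of slowly mixing chains smaller than the marginal likelihood, so the threshold grows rapidly with $K$. Here the mixing of the fitted chain enters only through (2.8), and the threshold is $1+a$. This agrees with the emptying that van Havre et al. observed in simulations with $\bar\alpha=K$. The choices $\bar\alpha=1$ and $a=1/n$, and the diagonal prior, lie outside Theorem 2.1, as they lie outside the original theorem.

Since $Z\ge1$, (2.3) and (2.7) also give $\log D_n=-\frac\Lambda2\log n+O_p(1)$. An exponent of this form appears in Hosino et al. (2005) for the variational approximation with discrete emissions.

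## References

Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models.* Springer.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 221–233.

Chen, Y., Fuh, C.-D. and Kao, C.-L. M. (2025). Determine the number of states in hidden Markov models via marginal likelihood. *J. Mach. Learn. Res.* 26(58), 1–59.

Douc, R. and Matias, C. (2001). Asymptotics of the maximum likelihood estimator for general hidden Markov models. *Bernoulli* 7, 381–420.

Douc, R. and Moulines, E. (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. *Ann. Statist.* 40, 2697–2732.

Douc, R., Moulines, E. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32, 2254–2304.

Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* 49, 964–980.

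Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20, 2039–2075.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Hosino, T., Watanabe, K. and Watanabe, S. (2005). Stochastic complexity of variational Bayesian hidden Markov models. *Proc. IEEE Int. Joint Conf. on Neural Networks.*

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Pham, T., Le, D., Rinaldo, A. and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 689–710.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

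Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1265–1269.

van Havre, Z., Rousseau, J., White, N. and Mengersen, K. (2016). Overfitting hidden Markov models with an unknown number of states. arXiv:1602.02466.

Wei, Y., Mukherjee, S. and Nguyen, X. (2023). Minimum Φ-distance estimators for finite mixing measures. arXiv preprint.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *J. R. Stat. Soc. B* 17, 235–242.

## Appendix A: Lemmas for the proof of Theorem 2.1

**Lemma A.1.** *Under the hypotheses of Theorem 2.1, $D_n^{-1}=O_p(n^{\Lambda/2})$.*

*Proof.* Let $n$ be large, $\epsilon=n^{-1/2}$ and $\eta=\kappa/(2mH)$. Put $q^*_{il}=\mu^*(l)=0$ for $l>k$. Let $\Theta_n$ be the set of $\theta$ such that

$$|\gamma_i-\gamma_i^*|\le\epsilon,\quad\max_l|q_{il}-q^*_{il}|\le\epsilon\qquad(i\le k),$$
$$\gamma_j\in\Gamma_0,\quad\max_l|q_{jl}-q^*_{1l}|\le\eta\qquad(j>k).$$

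Since $\alpha_l=a$ for $l>k$, each of the first $k$ rows meets its constraint with probability $\gtrsim\epsilon^{k-1+am}$. Thus $\pi(\Theta_n)\gtrsim\epsilon^\Lambda$.

Fix $\theta\in\Theta_n$. Let $f_\theta$ be the density of $Y_{1:n}$ under $\theta$, and $\bar f$ its density under the $k$-state model $(Q^*,\gamma_1,\dots,\gamma_k)$, both with $X_1\sim\mu^*$. Let $p_t$ and $\bar p_t$ be the corresponding laws of $X_t$ given $y_{1:t-1}$. All bounds below are uniform in $\theta$, $t$ and the observations.

**Step 1: the two predictive densities agree up to a factor $1+O(\epsilon)$.** Let $e_t=\sum_{j>k}p_t(j)$. Since $p_t(i)\ge\kappa$ for $i\le k$, A2 gives

$$\sum_{j>k}p_t(j)g_{\gamma_j}\le\frac{He_t}\kappa\sum_{i\le k}p_t(i)g_{\gamma_i}. \tag{A.1}$$

Hence $e_{t+1}\le m\epsilon+m\eta He_t/\kappa=m\epsilon+e_t/2$. As $e_1=0$, we get $e_t\le2m\epsilon$.

Let $r_t(i)=p_t(i)/\bar p_t(i)$, and let $\varphi$ be the probability vector proportional to $\bar p_t(i)g_{\gamma_i}(y_t)$. The recursion $p_{t+1}(l)\propto\sum_jp_t(j)g_{\gamma_j}(y_t)q_{jl}$, its analogue for $\bar p_{t+1}$, and (A.1) give

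$$r_{t+1}(i')\propto(1+O(\epsilon))\sum_i\beta_{i'}(i)\,r_t(i),\qquad \beta_{i'}(i)=\frac{\varphi(i)q^*_{ii'}}{(\varphi Q^*)(i')}\ge2\kappa\varphi(i).$$

The probability vectors $\beta_{i'}$ share the part $2\kappa\varphi$. So the averages $\sum_i\beta_{i'}(i)r_t(i)$ differ by at most $(1-2\kappa)(\max r_t-\min r_t)$, and each is at least $\min r_t$. Thus $x_t=\max r_t/\min r_t-1$ satisfies

$$x_{t+1}\le(1+C\epsilon)\big(1+(1-2\kappa)x_t\big)-1\le C\epsilon+(1-\kappa)x_t.$$

As $x_1=0$, we get $x_t=O(\epsilon)$. Since $\sum_i\bar p_t(i)r_t(i)=1-e_t$, it follows that $r_t(i)=1+O(\epsilon)$. Using (A.1) again,

$$f_\theta(y_t\mid y_{1:t-1})=(1+O(\epsilon))\,\bar f(y_t\mid y_{1:t-1}).$$

**Step 2: the Kullback–Leibler divergence is bounded.** If two probability densities satisfy $f=(1+O(\epsilon))g$, then $\int g^2/f=1+\int(g-f)^2/f\le1+C/n$. Integrating out $y_n,\dots,y_1$ in turn gives $\int\bar f^2/f_\theta\le(1+C/n)^n\le e^C$.

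The models $f^*$ and $\bar f$ have the same hidden chain, and marginalising does not increase divergence. Hence

$$\mathrm{KL}(f^*,\bar f)\le n\max_i\mathrm{KL}(g_{\gamma_i^*},g_{\gamma_i})\lesssim n\epsilon^2=1.$$

The last bound is Taylor's formula with A1, under which the score has mean zero. By Jensen's inequality,

$$\mathrm{KL}(f^*,f_\theta)=2\,\mathrm{KL}(f^*,\bar f)+E^*\log\frac{\bar f^2}{f^*f_\theta}\le2\,\mathrm{KL}(f^*,\bar f)+\log\int\frac{\bar f^2}{f_\theta}\le C.$$

**Step 3: averaging over $\Theta_n$.** Let $U_n$ be the average of $\log^+(f^*/f_\theta)(Y_{1:n})$ under $\pi(\cdot\mid\Theta_n)$. Since $E^*\log^+(f_\theta/f^*)\le1$, we have $E^*U_n\le C+1$. Jensen's inequality gives

$$\int_{\Theta_n}\frac{f_\theta}{f^*}(Y_{1:n})\,\pi(d\theta)\ge\pi(\Theta_n)e^{-U_n}.$$

It remains to restore $Y_0$. As $q_{1l}\ge\kappa\mu^*(l)$ on $\Theta_n$,

$$\frac{f(Y\mid\theta,\mu)}{f^*(Y)}\ge\frac{\kappa\,\mu(1)\,g_{\gamma_1}(Y_0)}{\max_ig_{\gamma_i^*}(Y_0)}\cdot\frac{f_\theta}{f^*}(Y_{1:n}).$$

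The infimum of the first factor over $\Theta_n$ has a positive limit almost surely, and the lemma follows. ∎

For $\gamma\in\Gamma$, let $c(\gamma)$ be the index of the nearest true parameter, taking the smallest index in a tie. Define the truncated displacement

$$h(\gamma)=\frac{\gamma-\gamma^*_{c(\gamma)}}{\max(1,|\gamma-\gamma^*_{c(\gamma)}|)}.$$

Write $c_j=c(\gamma_j)$ and $h_j=h(\gamma_j)$.

**Lemma A.2.** *Under A1, A3 and A4, there is a bounded measurable $\Phi$, with finitely many coordinates and $E^*\Phi(Y_0,Y_1)=0$, such that for all $n$, $\theta$ and $X$,*

$$\sum_jw_j|h_j|^2+\sum_i\Big|\sum_{j:\,c_j=i}w_jh_j\Big|\lesssim\Delta, \tag{A.2}$$

$$\sum_{i,i'}\Big|\frac1n\sum_{c_j=i,\ c_l=i'}N_{jl}-\mu^*(i)q^*_{ii'}\Big|\lesssim\Delta+\frac1n. \tag{A.3}$$

*Proof.* For any probability vector $w$ and any $\gamma_1,\dots,\gamma_K$, let $\rho\le2$ denote the left side of (A.2), and let $\sigma=\sum_jw_jG_{\gamma_j}-G^*$. Let $(\phi_r)$ be a dense sequence in $C(\bar{\mathcal Y})$. We claim that for some integer $s$,

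$$\rho\le s\max_{r\le s}|\sigma(\phi_r)|\qquad\text{for all }w,\gamma_1,\dots,\gamma_K. \tag{A.4}$$

Otherwise, choose a counterexample for each $s$. Along this sequence $\rho>0$, and $\sigma(\phi_r)/\rho\to0$ for every $r$. Pass to a subsequence on which each $c_j$ is constant, each $w_j$ and $h_j$ converges, and each $G_{\gamma_j}$ converges weakly. Put

$$I_0=\{j:\lim h_j\ne0\},\qquad I_i=\{j\notin I_0:c_j=i\}.$$

The limiting mixture equals $G^*$, so A4 gives $w_j\to0$ for $j\in I_0$. The $G_{\gamma_i^*}$ are linearly independent by A3, so $\sum_{j\in I_i}w_j\to\mu^*(i)$. In particular $I_1,\dots,I_k$ are nonempty.

For $j\in I_i$, expand $g_{\gamma_j}$ to second order at $\gamma_i^*$. By A1 and dominated convergence, the remainder is $o(|h_j|^2)$ in $L^1(\lambda)$. Therefore $\sigma$ equals the left side of (2.1) with

$$\omega_j=w_j,\quad\xi_i=\sum_{j\in I_i}w_j-\mu^*(i),\quad\zeta_i=\sum_{j\in I_i}w_jh_j,\quad z_j=\sqrt{w_j/2}\;h_j,$$

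up to an error $o(\rho')$ in total variation, where

$$\rho'=\sum_{j\in I_0}\omega_j+\sum_i(|\xi_i|+|\zeta_i|)+\sum_{j\notin I_0}|z_j|^2\ge\rho/2.$$

Divide by $\rho'$, and pass to a subsequence on which $\omega_j/\rho'$, $\xi_i/\rho'$, $\zeta_i/\rho'$ and $z_j/\sqrt{\rho'}$ converge. Their limits are not all zero. The limiting signed measure annihilates every $\phi_r$, so it vanishes. This contradicts A3, as extended by A4(b), and proves (A.4).

By A3, the functions $g_{\gamma_i^*}$ and their first partial derivatives are linearly independent in $L^1(\lambda)$. So there are bounded functions $\psi_i$ with

$$\int\psi_ig_{\gamma_{i'}^*}\,d\lambda=\mathbf 1\{i=i'\},\qquad\int\psi_i\nabla g_{\gamma_{i'}^*}\,d\lambda=0.$$

Taylor's formula near $\Gamma^*$, and boundedness elsewhere, give

$$G_\gamma(\psi_i)=\mathbf 1\{c(\gamma)=i\}+O(|h(\gamma)|^2)\qquad\text{uniformly on }\Gamma.$$

Let $\Phi(y,y')$ have the coordinates $\phi_r(y)-G^*(\phi_r)$ for $r\le s$, and $\psi_i(y)\psi_{i'}(y')-\mu^*(i)q^*_{ii'}$ for all $i,i'$. These are centred under $P^*$. The coordinates of $\mathbb E(T_n\mid\theta,X)$ of the first kind are the $\sigma(\phi_r)$, so (A.4) gives (A.2). Those of the second kind equal the differences in (A.3), up to an error of order

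$$\frac1n\sum_{j,l}N_{jl}(|h_j|^2+|h_l|^2)\lesssim\sum_jw_j|h_j|^2+\frac1n,$$

by (2.4). Together with (A.2), this gives (A.3). ∎

**Lemma A.3.** *Assume (C1), (C2) and the conclusion of Lemma A.2. If $\alpha_1\ge1+a$, all $\alpha_l\ge a>0$, and $0<b<d/2-ka$, then (2.6) holds.*

*Proof.* Since $R\le1$, we may assume $1/n\le u\le u_0$ for a small constant $u_0$. On $\{\Delta\le u\}$, the left sides of (A.2) and (A.3) are at most $Cu$. By (A.3), each group $\{j:c_j=i\}$ then has total weight at least $\kappa$, so it contains a state with $w_j\ge\kappa/K$. Choose one such state per group, and call the set of chosen states $L$.

There are finitely many possibilities for $(c_1,\dots,c_K)$ and $L$, so we fix one. Let $\mathcal X$ be the set of paths such that $w_j\ge\kappa/K$ for all $j\in L$ and

$$\Big|\sum_{c_j=i,\ c_l=i'}N_{jl}-n\mu^*(i)q^*_{ii'}\Big|\le Cnu\qquad\text{for all }i,i'. \tag{A.5}$$

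**Step 1: integrating out the emission parameters.** Under $\mathbb P$ the $\gamma_j$ are independent of $X$, and their density is bounded near $\Gamma^*$. Condition on a path in $\mathcal X$. For $l\notin L$, the constraint $w_l|h_l|^2\le Cu$ has probability $\lesssim(1+w_l/u)^{-d/2}$. Given these $\gamma_l$, consider $j\in L$. The first sum in (A.2) keeps $\gamma_j$ near $\gamma^*_{c_j}$, and the second confines it to a ball of radius $O(u)$. This contributes a factor $u^{kd}$.

Also $R\le\max_{l\notin L}w_l$, because $|L|=k$. With $\beta=d/2-b>ka$, it therefore suffices to prove

$$\mathbb E\Big[\prod_{l\notin L}(1+w_l/u)^{-\beta};\ X\in\mathcal X\Big]\lesssim u^{k(k-1)+akm}. \tag{A.6}$$

**Step 2: the law of the counts.** A path is determined by its starting point and by the ordered list of successors of each state. So a count matrix $\nu$, with row sums $\nu_j$, arises from at most $K\prod_j(\nu_j!/\prod_l\nu_{jl}!)$ paths. Write $(x)_r=x(x+1)\cdots(x+r-1)$, and recall that $(x)_r/r!\asymp(r+1)^{x-1}$. Put $t_{jl}=(\nu_{jl}+1)/(\nu_j+1)\le1$. Integrating out $Q$ gives

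$$\begin{aligned}\mathbb P(N=\nu)&\lesssim\prod_j\bigg[\frac{\nu_j!}{(S)_{\nu_j}}\prod_l\frac{(\alpha_l)_{\nu_{jl}}}{\nu_{jl}!}\bigg]\asymp\prod_j\bigg[t_{j1}^{\alpha_1-1}\prod_{l\ge2}\frac{t_{jl}^{\alpha_l}}{\nu_{jl}+1}\bigg]\\&\le\prod_j\bigg[t_{j1}^a\prod_{l\ge2}\frac{t_{jl}^a}{\nu_{jl}+1}\bigg].\end{aligned}\tag{A.7}$$

Divide $\mathcal X$ into classes according to the powers of two $n_j$ for which $n_j\le N_j+1<2n_j$. Within a class, (2.4) gives $N_{jl}<n_{jl}:=2\min(n_j,n_l)$. For all $j$ and all $l\ge2$, introduce independent variables $V_{jl}$ on $\{0,\dots,n_{jl}-1\}$ with probabilities proportional to $(v+1)^{a-1}$. Then

$$P(V_{jl}=v)\asymp\frac{(v+1)^{a-1}}{n_{jl}^a}\le\frac1{v+1}. \tag{A.8}$$

For count matrices in the class, (A.7) becomes

$$\mathbb P(N=\nu)\lesssim\prod_{j,l}\Big(\frac{n_{jl}}{n_j}\Big)^a\cdot P\big(V_{jl}=\nu_{jl}\text{ for all }j\text{ and all }l\ge2\big). \tag{A.9}$$

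Every factor $n_{jl}/n_j$ is at most 2, and $n_j\asymp n$ for $j\in L$. Keeping only the factors with $j\in L$ and $l\notin L$, the product in (A.9) is $\lesssim\prod_{l\notin L}(n_l/n)^{ka}$.

**Step 3: summing within a class.** The columns $l\ge2$ of $N$ and the endpoints $X_0,X_n$ determine $N_2,\dots,N_K$ by (2.4). They therefore determine $N_1$ and the first column. So when (A.9) is summed over the class, each value of the array $(V_{jl})$ occurs at most $K^2$ times.

Each value that occurs satisfies the $k(k-1)$ constraints (A.5) with $i'\ne c_1$, since these do not involve the first column. The constraints concern disjoint blocks of $(V_{jl})$, so they are independent. Each has probability $O(u)$. Indeed, some entry of the block must be $\gtrsim n$. Given the other entries, that entry has $O(nu)$ admissible values, each of probability $O(1/n)$ by (A.8). Hence the class has probability

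$$\lesssim u^{k(k-1)}\prod_{l\notin L}(n_l/n)^{ka}.$$

**Step 4: summing over classes.** For $j\in L$ there are $O(1)$ choices of $n_j$. For $l\notin L$ we have $1+w_l/u\ge\max\{1,n_l/(nu)\}$, because $nu\ge1$. The left side of (A.6) is therefore

$$\lesssim u^{k(k-1)}\bigg[\sum_{r\ge0}\Big(\frac{2^r}n\Big)^{ka}\min\Big(1,\frac{nu}{2^r}\Big)^{\beta}\bigg]^m.$$

Since $\beta>ka>0$, the terms grow geometrically until $2^r\approx nu$ and then decay geometrically. The sum is $O(u^{ka})$, which proves (A.6). ∎

## Appendix B: Neither part of A4 can be dropped

These examples are not used in the proof. In both, $k=1$, $K=2$, $\gamma_1^*=0$, $\mu=(\frac12,\frac12)$, and $\lambda$ is the uniform law on $[0,2\pi]$. Given a bounded smooth vector function $J$ with $J(0)=0$, set

$$g_\gamma(y)=1+\eta\sum_{r\ge1}J_r(\gamma)\cos(ry),$$

where $\eta>0$ is small enough that $\frac12\le g_\gamma\le\frac32$.

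In each example $DJ$ is everywhere injective, so the Fisher information is positive definite and A1–A2 hold in their original form. For A3, note that $|I_0|\le1$. At each $\gamma\ne0$, some coordinate of $J$ that vanishes to second order at the origin is nonzero, and this forces $\omega_j=0$. The constant, linear and quadratic terms then force the other coefficients to vanish.

Under the conditions of Corollary 2.2, $v_n$ tends to zero like a power of $n$. Each example therefore contradicts its conclusion with $M_n=\log n$.

**Example B.1 (only A4(b) fails).** Take $\Gamma=\mathbb R$ with a Cauchy prior, $J(\gamma)=e^{-\gamma^2}(\gamma,\gamma^2,\gamma^4)$, and any hyperparameters allowed by Corollary 2.2. Part (a) holds because $J_3>0$ away from 0.

For large $n$, if $|\gamma_1|,|\gamma_2|\ge\log n$, then both emission densities are at least $1-1/n$. Hence $D_n\gtrsim(\log n)^{-2}$. On the other hand $W\ge\min_{j,l}q_{jl}$, so $\pi(W\le v)\lesssim v^a$. By (1.2), $\pi(W\le n^{-x}\mid Y)=o_p(1)$ for every $x>0$.

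**Example B.2 ($\Gamma$ is compact and A4(a) fails).** Take $d=13$, $a=3$ and $\bar\alpha=800$. Then $A_1=19$ and $B=19.5$, so the hyperparameter conditions of Corollary 2.2 hold, and $\Lambda=16$. Let $U_0$ be the closed unit ball and $U_1=U_0+(3,0,\dots,0)$. Put the uniform prior on $\Gamma=U_0\cup U_1\cup(-U_1)$, and set

$$J(\gamma)=(\gamma,\gamma\gamma^T,|\gamma|^4,0)\ \text{ on }U_0,\qquad J(\gamma)=(\gamma,0,0,\pm1)\ \text{ on }\pm U_1.$$

For $\gamma_1\in U_1$, the HMM with $\gamma_2=-\gamma_1$ and all $q_{jl}=\frac12$ generates $P^*$. Moving $\gamma_2$ and $Q$ by at most $n^{-1/2}$ keeps the Kullback–Leibler divergence for $(X,Y)$ bounded, and hence also that for $Y$. These parameters have prior mass $\gtrsim n^{-15/2}$. Averaging as in Lemma A.1 gives $D_n^{-1}=O_p(n^{15/2})$.

Lemma A.2 uses A4(a) only to show that $I_1$ is nonempty. Here, a representation of $G^*$ with $\gamma_1,\gamma_2\ne0$ must have weights $(\frac12,\frac12)$, by the last two coordinates of $J$. So Lemmas A.2 and A.3, and hence (2.7), remain valid when restricted to $\{R\le\frac14\}$. This gives

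$$\mathbb P(R\le\tfrac14\mid Y)=O_p(n^{15/2-8})=o_p(1).$$

Finally, the event $\min_jq_{j1}\le n^{-1/4}$ has prior mass $O(n^{-200})$, so its posterior mass is $o_p(1)$ by (1.2). Now (2.8) and $W\ge R-\|w-\mu_Q\|_1$ give $\pi(W>\frac18\mid Y)=1-o_p(1)$.
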